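# Sharp Delay-Precision-Accuracy Limits for Extrapolating Constant Step-Size Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Philip, Alpcan, Jin and Palaniswami showed that $N$ agents exchanging exact messages can solve a scalar quadratic Network Utility Maximisation (NUM) problem to any accuracy in about $2N$ iterations, by extrapolating a constant step-size gradient iteration. This paper determines what extrapolation can achieve when every message may carry an error of size $\delta$. We consider strongly concave quadratic utilities on $\mathbb R^d$, a connected graph with symmetric weights, and an agent with at least one non-neighbour. After one run of $T\ge 2Nd$ iterations, the smallest worst-case error over all constant step-sizes and all estimators is of order
$$\delta^{1/2}+(\delta/T^d)^{1/(d+2)},$$
with constants depending on the weights, the condition number and $d$. The scalar problem with $T=2N$ therefore obeys a cube-root law. A convex program that does not use the weights attains the bound. For fixed $T$, the lower bound holds for every fixed-point quantiser. For delays between logarithmic and subpolynomial in the inverse accuracy, we also find the required precision with its exact leading constant, uniformly in $d$.

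## I. INTRODUCTION

Connected vehicles, smart grids and other Internet of Things (IoT) systems must agree on common decisions within a deadline, over links that carry finitely many digits. Delay, precision and accuracy therefore have to be budgeted together.

For quadratic NUM problems, the authors of [1] examine two parts of this budget. They bound the asymptotic convergence rate of a consensus-based gradient iteration under quantisation. They also show that, with exact messages, an agent can compute the limit of the iteration from about $2N$ of its own iterates. That limit lies within $O(\alpha)$ of the optimum, where $\alpha$ is the step-size. Reducing $\alpha$ thus improves accuracy at no cost in delay.

Two questions remain. What does a small step-size cost in precision? Could a better estimator avoid small step-sizes by aiming directly at the optimum? We answer both.

### A. Contributions

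Our results concern one run at a constant step-size, with strongly concave quadratic utilities. The lower bounds are worst-case bounds for an agent that has a non-neighbour.

- **Lower bound (Theorem 1).** No estimator removes the $O(\alpha)$ bias, even with exact messages, known weights and unlimited time. A small step-size, in turn, hides the curvature of the utilities in the low-order digits of the messages.
- **Fixed-point quantisers (Theorem 2).** For fixed delay, both obstructions persist under every fixed-point quantisation scheme, including schemes designed to help the estimator.
- **Matching estimator (Theorem 3 and Corollary 1).** For fixed weights, condition number and $d$, and for $T\ge2Nd$, accuracy $\epsilon$ under worst-case message errors takes
$$2\log_2\frac1\epsilon+d\,\log_2^+\frac1{\epsilon T}+O(1)$$
bits of precision. Below a delay of $1/\epsilon$, each halving of the delay costs $d$ further bits.
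- **Growing dimension (Theorem 4).** For logarithmic to subpolynomial delays, the cost saturates at order $\log^2(1/\epsilon)$ bits as $d$ grows. We determine its leading constant.

We also show that, in the scalar case with known weights, a data-dependent initialisation improves the cube root to a square root (Proposition 1).

### B. Literature Review

Finite-time computation of consensus values through minimal polynomials is developed in [2] and [3]. The authors of [4] allow uncertain observations and propose heuristic algorithms. These works target the limit of the iteration, which in our problem differs from the optimum.

The bias of constant step-size gradient descent is bounded in [5] and expanded in [6]. A lower bound on the resulting delay appears in [7], and budgets under communication noise are studied in [8]. These results, like the entropy power bounds of [1] and [9], describe the iterates themselves. They do not limit what can be inferred from the iterates. Communication complexity bounds such as [10] cover arbitrary protocols, and so do not capture the additional cost of extrapolation. We know of no earlier minimax bound for the present problem.

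We borrow several tools. The two-instance argument is standard in optimal recovery [11], and tridiagonal Hessians are the classical hard instances for first-order methods [12]. Our estimator is a variant of regularised nonlinear acceleration [13]. Its analysis composes a learnt filter with an ideal one, as in [14]. The ill-conditioning caused by clustered modes is familiar from super-resolution [15].

### C. Notation

$\|\cdot\|$ is the Euclidean or operator norm, $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$, and $\log^+=\max\{\log,0\}$. A vector $\mathbf v\in\mathbb R^{Nd}$ has blocks $[\mathbf v]_i\in\mathbb R^d$. Their average is $\bar v$, and $\mathbf v_\perp=\mathbf v-\mathbf 1\otimes\bar v$. For a polynomial $p(\lambda)=\sum_l p_l\lambda^l$, we write $\|p\|_1=\sum_l|p_l|$. This norm is submultiplicative.

Section II states the model, and Section III collects convergence facts. Sections IV and V prove the lower and upper bounds. Section VI gives a traffic example, followed by discussion and conclusions.

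## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Inter-Agent Communication Model

The agents $1,\dots,N$ form a static, connected, undirected graph with neighbour sets $\mathcal N_i$. The weight matrix $W$ is symmetric and stochastic, and $W_{ij}>0$ exactly when $j=i$ or $j\in\mathcal N_i$. The rule in [1], which gives each edge weight $1/N$, is an example.

Let $\eta$ be the smallest edge weight. Write the eigenvalues of $W$ as $1,\beta_2,\dots,\beta_N$, and let $\beta=\max_i|\beta_i|<1$.

At time $k$, agent $i$ receives from each $j\in\mathcal N_i$ a message $\hat x_{ji}(k)$ satisfying
$$\|\hat x_{ji}(k)-x_j(k)\|\le\delta. \tag{1}$$

### B. The Optimisation Problem

The agents seek to maximise
$$F(x)=\sum_{i=1}^N\Big(-\tfrac12x^\top H_ix+c_i^\top x\Big),\qquad x\in\mathbb R^d,$$
where $H_i$ is symmetric, $\mu I\preceq H_i\preceq I$ for a fixed $\mu\in(0,1)$, and $\|c_i\|\le1$. The problem in [1] has $d=1$ and $a_i=-H_i$. The optimum is $x^*=(\sum_iH_i)^{-1}\sum_ic_i$, and $\|x^*\|\le1/\mu$.

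Starting from $\|x_i(0)\|\le1$, the agents run the iteration of [1] with a step-size $\alpha\in(0,2]$:
$$y_i(k)=W_{ii}x_i(k)+\sum_{j\in\mathcal N_i}W_{ij}\hat x_{ji}(k),\qquad x_i(k+1)=(I-\alpha H_i)y_i(k)+\alpha c_i. \tag{2}$$
An *execution* is a run of $T\ge1$ iterations of (2) whose messages satisfy (1). Throughout, we use
$$\tau=\min\{1,\alpha T\},\qquad m=\frac{1+\mu}2,\qquad g=\frac{1-\mu}4,\qquad q=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$
The letter $C$ denotes constants that depend only on $W$ and $\mu$. In particular, they do not depend on $d$.

## III. CONVERGENCE OF THE ALGORITHM

Set $\mathbf W=W\otimes I_d$, $\mathbf H=\operatorname{diag}(H_1,\dots,H_N)$, $\mathbf D=I-\alpha\mathbf H$ and $\mathbf B=\mathbf{DW}$. The error-free iterates satisfy $\mathbf x^\circ(k+1)=\mathbf B\mathbf x^\circ(k)+\alpha\mathbf c$, with $\mathbf x^\circ(0)=\mathbf x(0)$.

The deviation $E(k)=\max_i\|x_i(k)-x_i^\circ(k)\|$ obeys
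$$E(k+1)\le\max_i\|I-\alpha H_i\|\,(E(k)+\delta),\qquad\text{and hence}\qquad E(k)\le k\delta. \tag{3}$$

The next lemma collects standard facts. For the bias estimate, compare [5].

**Lemma 1:** There is $\alpha_0>0$, depending only on $W$ and $\mu$, such that the following hold for $\alpha\le\alpha_0$.

(a) $\|\mathbf B\|\le1-\alpha\mu$ and $\mathbf x^\circ(k)=\mathbf x_{\rm lim}+\mathbf B^k\boldsymbol\xi$, where $\|\boldsymbol\xi\|\le C$ and $\|\mathbf x_{\rm lim}-\mathbf 1\otimes x^*\|\le C\alpha$. For $k\le T$,
$$E(k)\le\sigma:=\frac{\delta\tau}{\alpha\mu}.$$

(b) $\mathbf B$ is diagonalisable with real eigenvalues. For every polynomial $p$, $\|p(\mathbf B)\|\le2\max|p(\lambda)|$, the maximum being over these eigenvalues. There are $d$ *slow* eigenvalues, lying in $[1-\alpha,1-\alpha\mu]$. Each remaining *fast* eigenvalue is within $2\alpha$ of some $\beta_i$ and has modulus at most $(1+\beta)/2$.

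(c) Every $\mathbf v$ in the span $\mathcal S$ of the slow eigenvectors satisfies $\|\mathbf v_\perp\|\le C\alpha\|\mathbf v\|$ and $\|\mathbf v\|\le2\sqrt N\,\|[\mathbf v]_1\|$.

*Proof:* Take $\alpha_0\le(1-\beta)/4$.

(a) We have $\|\mathbf B\|\le\|\mathbf D\|\le1-\alpha\mu$. Thus $\mathbf x_{\rm lim}=\alpha(I-\mathbf B)^{-1}\mathbf c$ has norm at most $\sqrt N/\mu$, which bounds $\boldsymbol\xi=\mathbf x(0)-\mathbf x_{\rm lim}$. By (3), $E(k)\le\delta\min\{T,1/(\alpha\mu)\}\le\sigma$.

Let $\mathbf u=\mathbf x_{\rm lim}-\mathbf 1\otimes x^*$ and $[\boldsymbol\gamma]_i=c_i-H_ix^*$. Both vectors have norm at most $C$, and
$$(I-\mathbf W)\mathbf u=\alpha(\boldsymbol\gamma-\mathbf{HWu}).$$
Therefore $\|\mathbf u_\perp\|\le C\alpha$. The blocks of $\boldsymbol\gamma$ sum to zero, so summing the blocks of this identity gives $(\sum_iH_i)\bar u=-\sum_iH_i[\mathbf{Wu}_\perp]_i$. Hence $\|\bar u\|\le C\alpha$.

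(b) We have $\mathbf B=\mathbf D^{1/2}\mathbf S\mathbf D^{-1/2}$, where $\mathbf S=\mathbf D^{1/2}\mathbf W\mathbf D^{1/2}$ is symmetric. Also $\|\mathbf D^{1/2}\|\le1$ and $\|\mathbf D^{-1/2}\|\le2$, which gives the bound on $p(\mathbf B)$.

On the $d$-dimensional space $\mathbf D^{-1/2}(\mathbf 1\otimes\mathbb R^d)$, the Rayleigh quotient of $\mathbf S$ is at least $1-\alpha$. Together with (a), this locates the top $d$ eigenvalues. Since $\|\mathbf S-\mathbf W\|\le2\alpha$, Weyl's inequality locates the others.

(c) For $\mathbf v\in\mathcal S$, the same similarity gives $\|(I-\mathbf B)\mathbf v\|\le2\alpha\|\mathbf v\|$. As $\|\mathbf B-\mathbf W\|\le\alpha$, we obtain $(1-\beta)\|\mathbf v_\perp\|\le3\alpha\|\mathbf v\|$. Finally,
$$\|[\mathbf v]_1\|\ge\frac{\|\mathbf v\|-\|\mathbf v_\perp\|}{\sqrt N}-\|\mathbf v_\perp\|\ge\frac{\|\mathbf v\|}{2\sqrt N}$$
when $\alpha_0$ is small enough. □

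## IV. IMPACT OF QUANTISED INTER-AGENT COMMUNICATION

### A. Minimax Error

We take agent 1 to be the agent that estimates $x^*$.

**Definition 1:** The *view* of agent 1 consists of $H_1$, $c_1$, $x_1(0)$ and all messages sent or received on its links. An *estimator* is any function from views to $\mathbb R^d$. It may depend on $W,\mu,\alpha,\delta$ and $T$. The *minimax error* $R(\alpha,\delta,T)$ is the infimum, over estimators, of the supremum of the distance from $x^*$ over all admissible utilities, initial values and executions.

The view determines $x_1(0),\dots,x_1(T)$. Definition 1 therefore covers both the plain iterate and the finite-time method of [1].

**Theorem 1:** Suppose that some agent $j\ne1$ is not a neighbour of agent 1. For all $\alpha\in(0,2]$, $\delta\ge0$, $T\ge1$ and integers $1\le r\le d$,
$$R(\alpha,\delta,T)\ \ge\ \max\left\{\frac{g\alpha}{8N},\ \ \frac{\sqrt\mu\,q^r}{4N}\min\Big\{g,\ \frac{\mu\eta\delta}{2\alpha\tau^r}\Big\}\right\}. \tag{4}$$
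The bound holds even if all agents are known to start at zero.

### B. Proof of Theorem 1

We build two families of instances, each indexed by a parameter $t$ and started at zero. Within a family, all instances admit executions with the same view. Any estimator then errs by at least half the distance between two of their optima.

*Family 1: the bias is invisible.* For $0\le t\le g$, let $\chi_i$ be the indicator of $i=j$, and set
$$\phi_i=1+\alpha t\chi_i,\qquad\rho=1-\alpha m,\qquad m_i=m-\rho t\,\frac{\chi_i-W_{ij}}{1+\alpha tW_{ij}}.$$
Take $H_i=m_iI$ and $c_i=m\phi_ie_1$. Since $|\rho|\le1$, we have $|m_i-m|\le g$. Also $\|c_i\|\le m(1+2g)\le m+2g=1$. The instance is therefore admissible.

We have $(W\phi)_i=1+\alpha tW_{ij}$, and the choice of $m_i$ gives
$$(1-\alpha m_i)(W\phi)_i=\rho\phi_i.$$
By induction on $k$, the error-free execution is
$$x_i(k)=(1-\rho^k)\phi_ie_1. \tag{5}$$
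Agent 1 and its neighbours all have $\phi_i=1$. Moreover, $W_{1j}=0$ gives $m_1=m$. The view is thus independent of $t$.

To locate the optimum, use $\sum_i(\chi_i-W_{ij})=0$ and $1/(1+s)=1-s/(1+s)$. These give
$$\Big|\sum_im_i-Nm\Big|=|\rho|\,\alpha t^2\left|\sum_i\frac{(\chi_i-W_{ij})W_{ij}}{1+\alpha tW_{ij}}\right|\le\alpha t^2.$$
Since $\sum_im_i\le N$, $m\ge1/2$ and $t\le1/4$,
$$e_1^\top x^*(t)-1=\frac{m(N+\alpha t)-\sum_im_i}{\sum_im_i}\ge\frac{\alpha t(m-t)}N\ge\frac{\alpha t}{4N}.$$
As $x^*(0)=e_1$, comparing $t=0$ with $t=g$ proves the first bound in (4).

*Family 2: the curvature is invisible.* Let $J$ be the $r\times r$ tridiagonal matrix with diagonal entries $m$ and off-diagonal entries $-g$. Put $H=J\oplus mI_{d-r}$. Every agent has $c_i=e_1$ and $H_i=H$, except that
$$H_j=H+te_re_r^\top,\qquad0\le t\le t_1:=\min\Big\{g,\frac{\mu\eta\delta}{2\alpha\tau^r}\Big\}.$$
Row $r$ of $J$ has at most one off-diagonal entry. Gershgorin's theorem therefore places all these spectra in $[m-2g,m+2g]=[\mu,1]$.

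For $t=0$ and exact messages, every agent follows
$$v(k+1)=(I-\alpha H)v(k)+\alpha e_1,\qquad v(0)=0.$$
Let $n_s(k)$ be the norm of coordinates $s,\dots,r$ of $v(k)$. Principal submatrices of $I-\alpha H$ have norm at most one. Hence
$$n_1(k)\le\alpha k,\qquad n_s(k+1)\le n_s(k)+\alpha g\,n_{s-1}(k)\quad(2\le s\le r),$$
and induction on $s$ gives $n_s(k)\le(\alpha k)^s$. Also $v(k)=(I-(I-\alpha H)^k)H^{-1}e_1$ has norm at most $2/\mu$. Together,
$$|e_r^\top v(k)|\le2\tau^r/\mu\qquad(k\le T). \tag{6}$$

For general $t$, let every message at time $k$ equal $v(k)$. All agents other than $j$ then stay at $v(k)$. The difference $\Delta(k)=x_j(k)-v(k)$ satisfies $\Delta(0)=0$ and
$$\Delta(k+1)=W_{jj}(I-\alpha H_j)\Delta(k)-\alpha t\,e_re_r^\top v(k).$$
Since $W_{jj}\le1-\eta$, (6) gives $\|\Delta(k)\|\le2\alpha t\tau^r/(\mu\eta)\le\delta$. These messages satisfy (1), and the view is again independent of $t$.

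The optimum is $x^*(t)=(H+\frac tNe_re_r^\top)^{-1}e_1$. By the Sherman–Morrison formula,
$$e_r^\top x^*(t)=\frac{(J^{-1})_{r1}}{1+\frac tN(J^{-1})_{rr}}.$$
Since $(J^{-1})_{rr}\ge1$, this coordinate changes by at least $(J^{-1})_{r1}t_1/(2N)$ over the family.

Finally, put $\ell_\pm=(1\pm\sqrt\mu)^2/4$. The recurrence for tridiagonal determinants gives $\det J=(\ell_+^{r+1}-\ell_-^{r+1})/\sqrt\mu$. As $g/\ell_+=q<1$ and $\ell_+\le1$,
$$(J^{-1})_{r1}=\frac{g^{r-1}}{\det J}\ge\sqrt\mu\,q^r.$$
This proves the second bound in (4). □

**Remark 1:** Some condition on agent 1 is needed. On the complete graph with weights $1/N$ and exact messages, $y_1(k)$ follows the centralised gradient iteration, which has no bias.

### C. Fixed-Point Quantisation Schemes

Family 2 chooses the message errors adversarially. For a fixed delay, this freedom is unnecessary.

**Definition 2:** A *fixed-point scheme* of resolution $\delta>0$ is any rule that selects messages from the grid $(\delta/\sqrt d)\mathbb Z^d$ subject to (1). The rule may be random, have memory, and depend on the data of all agents.

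Rounding, truncation and stochastic rounding are examples.

**Theorem 2:** Suppose that agent 1 has a non-neighbour. There is $\kappa>0$, depending only on $W,\mu,d$ and $T$, with the following property. For every $\alpha\in(0,2]$, every fixed-point scheme and every estimator, some instance started at zero forces an error of at least
$$\kappa\min\{1,\ \alpha+\delta/\alpha^{d+1}\}\ \ge\ \kappa\min\{1,\delta^{1/(d+2)}\}.$$

*Proof:* Take either family from the proof of Theorem 1, with $r=d$. Each of its instances has a reference execution, and all these executions share one view.

By (1) and (3), corresponding messages in two executions of the same instance differ by at most $2T\delta$. Under the scheme, each coordinate of each message in the view therefore takes at most $4T\sqrt d+1$ values over the whole family. The estimator consequently has at most $M=(4T\sqrt d+1)^{2NdT}$ outputs on that family.

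By continuity, one coordinate of $x^*(t)$ sweeps an interval whose length $L$ is at least twice the corresponding term of (4). Some point of that interval is at distance at least $L/(2M)$ from the same coordinate of every output. Thus (4) holds for the scheme after division by $M$. Using $\tau\le\alpha T$ completes the proof. □

## V. DECENTRALISED SOLUTION IN A FINITE NUMBER OF ITERATIONS

### A. Extrapolation by a Convex Program

Let $\delta>0$, $n=Nd$, $T\ge2n$ and $h=\lfloor T/(2n)\rfloor$. Agent 1 keeps the samples $s_k=x_1(kh)$ for $0\le k\le2n$. With $\sigma=\delta\tau/(\alpha\mu)$, it minimises
$$\Phi(p,z)=\sigma\|p\|_1+\max_{0\le k\le n}\Big\|\sum_{l=0}^np_ls_{k+l}-z\Big\| \tag{7}$$
over $z\in\mathbb R^d$ and polynomials $p$ of degree at most $n$ with $p(1)=1$. A minimiser exists because $\Phi$ is coercive. The output $\hat x$ is the projection of $z$ onto the ball of radius $1/\mu$.

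The program does not use $W$. For $d=1$ and $T=2N$, it is a linear program in the iterates $x_1(0),\dots,x_1(2N)$.

**Theorem 3:** For $\alpha\in(0,2]$, $\delta>0$ and $T\ge2Nd$, every execution satisfies
$$\|\hat x-x^*\|\le\min\Big\{\frac2\mu,\ \ C\alpha+(Cd)^d\,\frac{\delta}{\alpha\tau^d}\Big\}.$$

*Proof:* The projection gives the bound $2/\mu$, which also settles the case $\alpha>\alpha_0$. Assume $\alpha\le\alpha_0$, and put $\mathbf G=\mathbf B^h$ and $\theta=1-(1-\alpha\mu)^h$. Since $h\ge T/(4n)$,
$$\|\mathbf G\|\le1-\theta,\qquad\theta\ge\tfrac12\min\{1,\alpha\mu h\}\ge\frac{\mu\tau}{8Nd}. \tag{8}$$

We first bound the optimal value of (7). Counting eigenvalues of $\mathbf B$ with multiplicity, define
$$f(s)=\prod_{\lambda\text{ fast}}\frac{s-\lambda^h}{1-\lambda^h},\qquad p^\circ(s)=f(s)\prod_{\lambda\text{ slow}}\frac{s-\lambda^h}{1-\lambda^h}.$$
Lemma 1(b) gives $\|f\|_1\le C^d$ and $\|p^\circ\|_1\le(C/\theta)^d$. Moreover, $p^\circ(1)=1$ and $p^\circ(\mathbf G)=0$.

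By Lemma 1(a), $s_k$ is within $\sigma$ of $[\mathbf x_{\rm lim}+\mathbf G^k\boldsymbol\xi]_1$. The optimal value therefore satisfies
$$\Phi_*\le\Phi(p^\circ,[\mathbf x_{\rm lim}]_1)\le2\sigma(C/\theta)^d. \tag{9}$$

Now let $(p,z)$ be a minimiser, and set $\mathbf v=p(\mathbf G)\boldsymbol\xi$ and $\zeta=z-[\mathbf x_{\rm lim}]_1$. The triangle inequality gives
$$\|[\mathbf G^k\mathbf v]_1-\zeta\|\le\Phi_*\qquad(0\le k\le n).$$
Put $\mathbf w=f(\mathbf G)\mathbf v$, which lies in $\mathcal S$. Since $f(1)=1$ and $\deg f\le n-1$, both $[\mathbf w]_1$ and $[\mathbf{Gw}]_1$ are within $\|f\|_1\Phi_*$ of $\zeta$. Applying (8), and then Lemma 1(c) to $(I-\mathbf G)\mathbf w\in\mathcal S$, we obtain
$$\theta\|\mathbf w\|\le\|(I-\mathbf G)\mathbf w\|\le4\sqrt N\,\|f\|_1\Phi_*.$$
It follows from (8) and (9) that
$$\|\zeta\|\le\|\mathbf w\|+\|f\|_1\Phi_*\le\frac{C^d\sigma}{\theta^{d+1}}\le(Cd)^d\frac{\delta}{\alpha\tau^d}.$$
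Add the bias from Lemma 1(a). The projection cannot increase the distance to $x^*$. □

### B. Finite-Time vs. Asymptotic Convergence

Define the *required precision* $b(\epsilon,T)$ as the infimum of those $b\ge0$ for which $R(\alpha,2^{-b},T)\le\epsilon$ for some $\alpha\in(0,2]$.

**Corollary 1:** Suppose that agent 1 has a non-neighbour, $T\ge2Nd$ and $\delta,\epsilon\in(0,1]$. With implied constants depending only on $W,\mu$ and $d$,
$$R(\alpha,\delta,T)\asymp\min\Big\{1,\ \alpha+\frac\delta\alpha+\frac{\delta}{\alpha^{d+1}T^d}\Big\},$$
$$\inf_\alpha R(\alpha,\delta,T)\asymp\delta^{1/2}+\Big(\frac\delta{T^d}\Big)^{1/(d+2)},$$
$$b(\epsilon,T)=2\log_2\frac1\epsilon+d\,\log_2^+\frac1{\epsilon T}+O(1).$$

*Proof:* The first relation combines Theorem 1, with $r=d$, and Theorem 3. Let $\alpha_*=\max\{\delta^{1/2},(\delta/T^d)^{1/(d+2)}\}\le1$. The three-term sum is always at least $\alpha_*$, and is at most $3\alpha_*$ when $\alpha=\alpha_*$. This gives the second relation. Solving it for $\delta$ gives the third. □

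By Lemma 1, the plain iterate reaches accuracy $\epsilon$ in $O(\epsilon^{-1}\log(1/\epsilon))$ iterations with $\delta$ of order $\epsilon^2$. At that precision, Corollary 1 shows that extrapolation saves at most the logarithmic factor. Any larger saving in delay must be paid for in bits. At $d=1$ and $T=2N$, each digit of accuracy takes three digits of precision.

### C. Precision in High Dimension

The factor $d+2$ stops growing once $d$ exceeds
$$r_\epsilon=\frac{\log(1/\epsilon)}{\log(1/q)},$$
which is, up to an additive constant, the number of iterations of a centralised Chebyshev method.

**Theorem 4:** Fix $W$ and $\mu$, and suppose that agent 1 has a non-neighbour. Let $T=T(\epsilon)$ satisfy $T\ge3Nr_\epsilon$ and $\log T=o(\log(1/\epsilon))$. Then, as $\epsilon\to0$ and uniformly over $d\ge1$,
$$b(\epsilon,T)=(1+o(1))\,\big(2+\min\{d,r_\epsilon\}\big)\log_2\frac1\epsilon.$$

*Proof:* For the lower bound, write (4) as
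$$C_1R\ge\max\big\{\alpha,\ q^r\min\{1,\delta/(\alpha\tau^r)\}\big\},$$
where $C_1\ge1$ depends only on $W$ and $\mu$. Fix an integer $K$ with $q^{-K}>C_1$, and take $r=\min\{d,\lfloor r_\epsilon\rfloor-K\}$. For small $\epsilon$, we have $r\ge1$ and $q^r>C_1\epsilon$.

Thus $R\le\epsilon$ forces $\alpha\le C_1\epsilon$ and
$$\delta\le C_1\epsilon\,\alpha\,(\tau/q)^r\le(C_1\epsilon T/q)^{r+2}.$$
Taking logarithms proves the lower bound.

For the upper bound, take $\alpha=\epsilon/C_2$ with $C_2$ a sufficiently large constant. If $d\le r_\epsilon$, Theorem 3 applies. Since $\tau\ge\alpha$, it shows that
$$(d+2)\log_2(1/\epsilon)+O(d\log(2d))$$
bits suffice. The last term is negligible because $d\le r_\epsilon$.

If $d>r_\epsilon$, we use a linear estimator that depends on $W$. Let $r=\lceil r_\epsilon\rceil+K'$, with $K'$ a sufficiently large constant integer. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and define
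$$\omega(\lambda)=\prod_{i=2}^N\frac{\lambda-\beta_i}{1-\beta_i},\qquad Q(\lambda)=\frac{\mathsf T_r\big((m-(1-\lambda)/\alpha)/(2g)\big)}{\mathsf T_r(m/(2g))},\qquad P=\omega^{2r}Q. \tag{10}$$
Then $P(1)=1$, and $\deg P=(2N-1)r\le T$ for small $\epsilon$. The roots of $Q$ lie in $[1-\alpha,1-\alpha\mu]$. Hence $\|Q\|_1\le(2/(\alpha\mu))^r$ and $\|P\|_1\le(C/\alpha)^r$.

At a slow eigenvalue, $|\omega|\le1$ and $|Q|\le2q^r$, because $\mathsf T_r(m/(2g))=(q^r+q^{-r})/2$. At a fast eigenvalue, $|\omega|\le C\alpha$, so for small $\epsilon$,
$$|P|\le(C\alpha)^{2r}\big(2/(\alpha\mu)\big)^r\le q^r.$$
Lemma 1 and (3) now give
$$\Big\|\sum_kP_kx_1(k)-x^*\Big\|\le C\alpha+Cq^r+T\delta\,(C/\alpha)^r.$$
The first two terms total at most $\epsilon/2$. Therefore $(r+1)\log_2(1/\epsilon)+O(r+\log T)$ bits suffice. □

### D. An Initialisation That Improves the Exponent

Theorem 1 uses a start that carries no information about the utilities. In the scalar problem, the agents can instead place their curvatures in their initial values.

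**Proposition 1:** Let $d=1$, suppose that agent 1 knows $W$, and let every agent start at $x_i(0)=H_i$. For sufficiently small $\delta>0$ and $\alpha=\sqrt\delta$, agent 1 can estimate $x^*$ within $C\sqrt\delta$ after $2N-1$ iterations.

*Proof:* With $\omega$ from (10), compute $u_k=\sum_l(\omega^2)_l\,x_1(k+l)$ for $k=0,1$. Since $\delta=\alpha^2$, (3) gives
$$u_k=[\mathbf x_{\rm lim}+\mathbf B^k\omega(\mathbf B)^2\boldsymbol\xi]_1+O(\alpha^2).$$
Let $\bar H$ be the average curvature. We have $\omega(\mathbf B)=\mathbf{11}^\top/N+O(\alpha)$. By Lemma 1(a), it follows that $[\omega(\mathbf B)^2\boldsymbol\xi]_1=\bar H-x^*+O(\alpha)$ and $u_0=\bar H+O(\alpha)$.

By Lemma 1(c), the slow eigenvector can be normalised as $\mathbf v=\mathbf 1+O(\alpha)$. Summing the entries of $\mathbf{Bv}=\lambda_1\mathbf v$ gives $\lambda_1=1-\alpha\bar H+O(\alpha^2)$. Lemma 1(b) also gives $(\mathbf B-\lambda_1I)\omega(\mathbf B)^2=O(\alpha^2)$. Hence
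$$u_1-u_0=-\alpha\bar H(\bar H-x^*)+O(\alpha^2).$$
Since $\bar H\ge\mu$, the estimate $u_0+(u_1-u_0)/(\alpha u_0)$ equals $x^*+O(\alpha)$. □

From a zero start, this order of accuracy requires a delay of order $\delta^{-1/2}$ at any agent with a non-neighbour.

## VI. A CONVOY IN SMART TRAFFIC

Consider three vehicles in a line that negotiate a common normalised velocity. The edge weights are $1/3$, the step-size is $\alpha=1$, and all estimates start at zero. Family 1, with $\mu=1/5$, gives the following two convoys.

| Convoy | $(H_1,H_2,H_3)$ | $(c_1,c_2,c_3)$ | $x^*$ |
|---|---|---|---|
| A | $(3/5,\ 3/5,\ 3/5)$ | $(3/5,\ 3/5,\ 3/5)$ | $1$ |
| B | $(3/5,\ 5/8,\ 49/85)$ | $(3/5,\ 3/5,\ 18/25)$ | $6528/6125\approx1.066$ |

In both convoys, the leading vehicle has the same utility and, by (5), receives exactly $1-(2/5)^k$ at every time $k$. The optimal velocities differ by about 6.6%. No amount of waiting or computation lets that vehicle tell the convoys apart.

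## VII. DISCUSSION

The lower bounds have four limits of scope.

1. They concern a single run of (2) at a constant step-size. Restarts, varying step-sizes and protocols that transmit other quantities are outside the model.
2. They are worst-case over utilities and use a zero start. A particular instance or initialisation can be easier, as Proposition 1 shows.
3. The sharp dependence on $T$ is for worst-case message errors. The constant in Theorem 2 deteriorates with $T$, so a particular quantiser may do better over long runs.
4. The quantity $b$ measures the resolution of the messages. Predictive coding may deliver that resolution with fewer transmitted bits.

We have not optimised the dependence of the constants on the graph.

## VIII. CONCLUSION

We determined how accurately an agent with a non-neighbour can recover the optimum of a strongly concave quadratic NUM problem from one constant step-size run with inexact messages. The bias cannot be inferred from the agent's view, so the step-size must be small. The curvature then has to be read from very small changes in the iterates.

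For a fixed delay of at least $2Nd$ iterations, these two effects give the worst-case exponent $1/(d+2)$, and a convex program attains it. For the scalar problem of [1], the best order of accuracy at $2N$ iterations from a zero start is $\delta^{1/3}$. With known weights, initialising at the local curvatures achieves $\delta^{1/2}$.
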